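# Stretched Cascades Are Optimal for Every Private Range Query Workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider any set of one-dimensional range queries, each with its own accuracy target. This includes hierarchies of every shape. For fixed privacy parameters $(\varepsilon,\delta)$, we determine up to a constant factor how closely a differentially private mechanism can meet all the targets at once. The optimum is given by an explicit sum over dyadic intervals. It is attained, with probability one, by an unbiased and consistent input perturbation: Cascade Sampling on a stretched copy of the data, with bounded noise. A mechanism with the same guarantee can be computed in nearly linear time. We also show that every mechanism satisfying concentrated differential privacy is matched, range by range and up to an absolute constant, by a single Gaussian cascade.

## 1 Introduction

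This paper constructs optimal private mechanisms for range queries with individual accuracy targets. The problem comes from Dharangutte, Gao, Gong and Wang [6], whose motivation was the 2020 U.S. Census. Census geography is an irregular hierarchy, other regions of interest cut across it, and the accuracy required varies from region to region. Their work sets out three requirements.

**Fine-grained utility control.** The targets are supplied by the user. One may ask that each target hold on average, or that all of them hold at once in the published table.

**Statistical properties.** The release should be unbiased and internally consistent, and its error distribution should be known to the analyst.

**Efficient implementation.** The noise should be sampled exactly and quickly, with no optimization applied to the noisy data.

The Cascade Sampling algorithm of [6] meets these requirements for one profile of targets, namely equal variance at all nodes of a binary tree. Other hierarchies and unequal targets are left as future work. The gap in worst-case error noted in [6] has since been closed for prefix sums with equal targets [1, 10]. For a general range workload, the best bounds we know on the worst-case error of $m$ queries differ by a factor of $\sqrt{\log m}$ [7].

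We remove this factor for every range workload and all targets. Two changes to the cascade suffice. Each data cell occupies an interval of adjustable length, and each node has its own noise scale. We define a quantity $\Gamma_1$ from the ranges $J$ and their targets $\tau_J$, and prove the following for $\varepsilon\le1$ and $0<\delta\le\varepsilon/100$.

- Every $(\varepsilon,\delta)$-private mechanism has, on some input, $\mathbb E\max_J|\text{error}_J|/\tau_J=\Omega(\Gamma_1/\varepsilon)$. The mechanism may be biased, inconsistent and data dependent.
- A stretched cascade always has $\max_J|\text{error}_J|/\tau_J=O(\Gamma_1\log(1/\delta)/\varepsilon)$.

The constants are absolute. A companion quantity $\Gamma_2$ governs the case in which each target need only hold on average.

## 2 Problem Formulation

The data is a vector $x\in\mathbb Z_{\ge0}^n$ of counts in $n\ge2$ ordered cells. Neighboring datasets differ by $\pm e_i$. A *range* is a nonempty set of consecutive cells. A *workload* is a set $\mathcal J$ of $m\ge1$ ranges with targets $\tau_J>0$. Its $m\times n$ incidence matrix is $W$, with columns $w_i$. The subtree counts of any rooted tree form such a workload when the leaves are listed in depth-first order.

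A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[M(x)\in S]\le e^\varepsilon\mathbb P[M(x')\in S]+\delta$ for all neighbors $x,x'$ and events $S$. It is $\rho$-zCDP [4] if the Rényi divergences satisfy $D_\alpha(M(x)\|M(x'))\le\rho\alpha$ for all neighbors and all $\alpha>1$.

The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors. Running times count real arithmetic operations, including roots and univariate samples.

### 2.1 Definitions

**Definition 2.1.** The *worst-case expected error* and the *expected worst-case error* are
$$\mathsf{err}_{\rm each}(M)=\sup_x\max_J\frac{\mathbb E|(M(x)-Wx)_J|}{\tau_J},\qquad \mathsf{err}_{\rm all}(M)=\sup_x\mathbb E\max_J\frac{|(M(x)-Wx)_J|}{\tau_J}.$$

With unit targets these are two of the error measures of [6].

**Definition 2.2.** An *input perturbation* is a mechanism $M(x)=W(x+X)$, where the law of $X$ is public, symmetric and independent of $x$.

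Our input perturbations have integrable noise, so they are unbiased and consistent, and their error law is known.

## 3 Stretched input perturbation mechanism

This section gives the noise structure, the algorithm that tunes it, and the privacy and utility guarantees. Proofs are in Appendix A.

### 3.1 Correlation structure

A *layout* is a probability vector $p$ with every $p_i\ge1/(2n)$. It places the cells in order on $[0,1)$, with cell $i$ a half-open interval of length $p_i$. A range $J$ becomes an interval with left endpoint $a_J$ and length $|J|$.

Let $L=\lceil\log_2 8n\rceil$. The *leaves* are the dyadic subintervals of $[0,1)$ of length $2^{-L}$. The *nodes* are the longer dyadic subintervals, together with a second copy $*$ of $[0,1)$. Let $H_*=\mathbf 1_{[0,1)}$. For any other node $I$, let $H_I$ be $+1$ on its left half $I0$, $-1$ on its right half $I1$, and zero elsewhere. Put
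$$\lambda_I(J)=\frac1{|I|}\int_JH_I .$$

**Definition 3.1.** A *cascade* is a layout together with a scale $\sigma_I>0$ for each node. Its matrix $A$ has entries $A_{iI}=\sigma_I\lambda_I(\text{cell }i)$. For $r\in\{1,2\}$, it is *$r$-admissible* if
$$\sum_I|\lambda_I(J)|^r\sigma_I^r\le\tau_J^r\qquad\text{for every }J\in\mathcal J.$$
The *cost* of cell $i$ is $c_i=\min_\ell\sum_{I\supseteq\ell}\sigma_I^{-2}$, where $\ell$ runs over the leaves contained in cell $i$.

Given independent variables $\xi_I$, the noise $A\xi$ is computed in $O(n)$ time. Set $X_{[0,1)}=\sigma_*\xi_*$ and descend by
$$X_{I0}=\tfrac12(X_I+\sigma_I\xi_I),\qquad X_{I1}=\tfrac12(X_I-\sigma_I\xi_I).$$
Then divide the noise of each leaf among the cells in proportion to overlap. The error on $J$ is $\sum_I\lambda_I(J)\sigma_I\xi_I$. Thus 2-admissibility bounds its variance when the $\xi_I$ have unit variance, and 1-admissibility bounds its size when $|\xi_I|\le1$.

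The mechanism of [6] is the case where $n$ is a power of two, $p$ is uniform, $\xi$ is Gaussian, and $\sigma_I=\sqrt3\,\sigma_*$ for $I\ne *$.

**Definition 3.2.** Let $\theta=r/(r+2)$. For a layout $p$ and weights $q_J\ge0$, set
$$Q_I=\sum_Jq_J|\lambda_I(J)|^r,\qquad \Psi=\sum_I|I|^\theta Q_I^{1-\theta},\qquad T=\sum_Jq_J\tau_J^r.$$
Define $\Gamma_r=\max\Psi^{1/(2\theta)}$, over all layouts and all weights with $T=1$. Explicitly,
$$\Gamma_1=\max\Big(\sum_I|I|^{1/3}Q_I^{2/3}\Big)^{3/2},\qquad \Gamma_2=\max\sum_I\sqrt{|I|\,Q_I}.$$

By homogeneity, every $p$ and $q$ satisfy
$$\Psi\le\Gamma_r^{2\theta}\,T^{1-\theta}.\tag{1}$$
Multiplying all targets by $\alpha$ divides $\Gamma_r$ by $\alpha$. We often use the identity $r(1-\theta)=2\theta$.

### 3.2 Cascade design algorithm

An *$r$-design of cost $B$* is a list of $r$-admissible cascades such that each cell has cost at most $B$ in at least half of them. The following algorithm builds one. It never reads the data.

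> **Algorithm 1: Cascade design**
>
> **Input:** a workload and $r\in\{1,2\}$. **Output:** an $r$-design and its cost $B$.
>
> Give every cell weight 1, and repeat the following $d=\lceil4\log_2n\rceil$ times.
>
> 1. Let $\pi$ be the normalized cell weights. Take the layout $p_i=\pi_i/2+1/(2n)$.
> 2. Set $q_J=(2n)^{-8}\tau_J^{-(r+2)}$ for all $J$.
> 3. Set $\sigma_I^r=(|I|/Q_I)^\theta$ wherever $Q_I>0$. Simultaneously double $q_J$ for all $J$ that violate admissibility. Repeat this step until none does.
> 4. Set $\sigma_I^{-2}=\Psi/(L+1)$ wherever $Q_I=0$, and append $(p,\sigma)$ to the list.
> 5. Double the weight of each cell whose cost exceeds the threshold $8\sum_i\pi_ic_i$.
>
> Return the list, with $B$ the largest threshold used.

**Theorem 3.3.** *For every workload and $r\in\{1,2\}$:*

*(a) Algorithm 1 returns an $r$-design of cost $B\le576\,\Gamma_r^2$ in time $O((n+m)\log^3n)$.*

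*(b) There is a single $r$-admissible cascade in which every cell has cost at most $288\,\Gamma_r^2$.*

### 3.3 Privacy property

Let $A_1,\dots,A_d$ be the matrices of a design of cost $B$. We use two input perturbations.

The **Gaussian mechanism** takes
$$X=\sqrt{\frac{B}{\rho d}}\ \sum_{j=1}^dA_j\xi^{(j)},$$
where the $\xi^{(j)}$ are independent standard Gaussian vectors.

The **bounded mechanism** sets $N=\lceil256\ln(3/\delta)\rceil$, draws $j_1,\dots,j_N$ independently and uniformly from $\{1,\dots,d\}$, and takes
$$X=\frac{17\sqrt{10B}}{\varepsilon}\sum_{s=1}^NA_{j_s}\xi^{(s)}.$$
Here all coordinates of all $\xi^{(s)}$ are independent, with density $f_0(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. This is the law of the median of five independent uniform variables on $[-1,1]$.

**Theorem 3.4.** *The Gaussian mechanism is $\rho$-zCDP. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, the bounded mechanism is $(\varepsilon,\delta)$-DP, even if $j_1,\dots,j_N$ are published.*

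In both cases the analyst sees a known linear image of independent variables with a known density. Sampling takes time $O(nd)$ and $O(n\log(1/\delta))$ respectively.

### 3.4 Utility Analysis

The central step is a lower bound against all mechanisms.

**Theorem 3.5.** *Let $\varepsilon\in(0,1]$. Suppose that $M$ is $(\varepsilon,\varepsilon/100)$-DP, or that it is $\varepsilon^2$-zCDP. Then*
$$\mathsf{err}_{\rm all}(M)\ge\frac{\Gamma_1}{C\varepsilon},\qquad \mathsf{err}_{\rm each}(M)\ge\frac{\Gamma_2}{C\varepsilon}.$$

For a 1-design, the bounded mechanism always has $|(WX)_J|\le17\sqrt{10B}\,N\tau_J/\varepsilon$. For a 2-design, the Gaussian mechanism has $\mathsf{Var}(WX)_J\le B\tau_J^2/\rho$. Theorems 3.3–3.5 therefore give our main result.

**Theorem 3.6.** *The following hold for every range workload and all targets.*

*(a) For $\varepsilon\in(0,1]$ and $0<\delta\le\varepsilon/100$,*
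$$\frac{\Gamma_1}{C\varepsilon}\ \le\ \inf_{M\ (\varepsilon,\delta)\text{-DP}}\mathsf{err}_{\rm all}(M)\ \le\ \frac{C\,\Gamma_1\log(1/\delta)}{\varepsilon}.$$
*The bounded mechanism meets the upper bound with probability one.*

*(b) For $\rho\in(0,1]$,*
$$\inf_{M\ \rho\text{-zCDP}}\mathsf{err}_{\rm each}(M)\asymp\frac{\Gamma_2}{\sqrt\rho}.$$
*The Gaussian mechanism meets this bound, even in root mean square.*

*In both parts, the design may be a single cascade or the output of Algorithm 1.*

The targets are arbitrary, so we may take them to be the errors of a competing mechanism.

**Corollary 3.7.** *Let $M$ be any $\rho$-zCDP mechanism for a set of ranges, with $\rho\in(0,1]$ and finite errors $\tau_J=\sup_x\mathbb E|(M(x)-Wx)_J|$. Then a single Gaussian cascade is $\rho$-zCDP and has root mean squared error at most $C\tau_J$ on every range $J$.*

Both quantities can also be read as factorization norms.

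**Corollary 3.8.** *For every range workload, $\Gamma_r\asymp\inf\max_i\|W_2e_i\|_2$. The infimum is over factorizations $W=W_1W_2$ in which row $J$ of $W_1$ has $\ell_r$ norm at most $\tau_J$.*

**Comparison of bounds.** Corollary 3.8 identifies $\Gamma_2$, up to constants, with the $\gamma_2$ norm of $\mathrm{diag}(\tau)^{-1}W$. For fixed privacy parameters, the general theory [7] places the optimal worst-case error between $\gamma_2$ and $\gamma_2\sqrt{\log m}$. Section 5 shows that both extremes occur among range workloads, and Theorem 3.6(a) locates every range workload between them.

Our dependence on $\delta$ is not tight for every workload. At $\varepsilon=1$, a probability-one guarantee needs the factor $\log(1/\delta)$ even for one count, while the expected error of one count does not.

## 4 A brief review of related literature

*Mechanisms.* Adding noise to Haar coefficients goes back to Xiao, Wang and Gehrke [16]. Li, Hay, Miklau and Wang [14] tune the node weights of a fixed tree to a workload by a greedy heuristic. Xiao, Ding, Wang, Zhang and Kifer [17] optimize a general Gaussian covariance subject to variance targets. Lebeda, Pagh and Sejer [13] extend Cascade Sampling to trees of any shape and to unequal variances. They prove exact optimality among Gaussian factorization mechanisms for complete trees, and note that their mechanism can be suboptimal on unbalanced trees. Dagan and Kur [5] use bounded noise to avoid the union bound in worst-case error.

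*Lower bounds.* Tight bounds on squared error are known for prefix sums [11] and for perfect binary trees [9]. The closest works to ours are those of Bairaktari, Dahl and Larsen [1] and of Harrison and Leeman [10]. They settle the worst-case error of prefix sums with equal targets, and [10] also finds its exact dependence on $\delta$.

*Techniques.* From [1, 10] we take the comparison of two separated quarters of an interval by their midranges or means, and the accompanying telescoping potentials. The clipped score summed along a tree is as in [10]. The reduction to data-independent noise follows [3]. The split into balanced and unbalanced intervals is modelled on the work of Paszkiewicz [15] and Bednorz [2] on orthogonal series, and $\Gamma_2$ resembles their majorizing measure functional. The outer loop of Algorithm 1 is boosting [8]. The extraction of uniform components in our privacy proof adapts a standard device from local limit theorems.

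What is new in the lower bound is that each interval receives its own noise level, and all ranges, whatever their length or target, draw on a single budget for these levels (Lemma A.2 and Proposition A.4).

## 5 Examples

We evaluate $\Gamma_r$ on the two workloads analyzed in [6], now with unequal targets. Let $n=2^K$.

**Nodal queries.** Here requiring all targets at once costs only a constant factor.

**Corollary 5.1.** *Let $\mathcal J$ be the nodes of the perfect binary tree on the cells, with target $\tau_k$ at depth $k$. Then $\Gamma_1^2\asymp\Gamma_2^2\asymp\sum_{k=0}^K\tau_k^{-2}$.*

With unit targets and fixed privacy parameters, the optimal expected worst-case error is thus $\Theta(\sqrt{\log n})$. The bound in [6] is $O(\log n)$.

**Continuous range queries.** Here the two accuracy requirements separate.

**Corollary 5.2.** *Let $\mathcal J$ contain all ranges. Give a range of $\ell$ cells the target $\varphi(\max\{1,\lceil\log_2\ell\rceil\})$, where $\varphi$ is positive and nondecreasing. Then*
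$$\Gamma_1^2\asymp\sum_{k=1}^K\frac{k^2}{\varphi(k)^2},\qquad\Gamma_2^2\asymp\sum_{k=1}^K\frac{k}{\varphi(k)^2}.$$

Constant $\varphi$ recovers the known rates $\log^{3/2}n$ and $\log n$. In general we obtain a series test. For fixed privacy parameters, all ranges can meet their targets at once, up to a factor independent of $n$, exactly when $\sum_k k^2/\varphi(k)^2<\infty$. So error $O(\log^{3/2}\ell)$ on all ranges of every length $\ell\ge2$ is impossible. An extra factor $(\log\log\ell)^{\beta}$ for large $\ell$ suffices exactly when $\beta>1/2$.

**Stretching is necessary.** Take the prefixes of $1,2,4,\dots,2^K$ cells, with unit targets. In the uniform layout, admissibility forces $\sigma_I\le2$ at $K$ nodes above the first cell, so that cell has cost at least $K/4$. But these are prefix sums of only $K+1$ blocks, so Corollaries 3.8 and 5.2 give $\Gamma_r^2=O(\log^3(K+1))$.

## 6 Discussion and Future Work

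For one-dimensional ranges and fixed privacy parameters, unbiasedness, consistency, a known error law and nearly linear running time together cost only a constant factor in accuracy. This holds whatever the targets are. We have not optimized the constants, which are large, and we report no experiments.

The single cascade of Theorem 3.3(b) comes from a fixed-point theorem, and we do not know how to find it quickly. Our lower bound uses datasets with $O(1/\varepsilon)$ people per cell, so much sparser data may allow smaller error. We do not treat the exact dependence on $\delta$, matching bounds for pure privacy, or two-dimensional workloads.

## Appendix A. Technical proofs

We use three elementary facts.

**(F1)** We have $|\lambda_I(J)|\le\min\{1,|J|/|I|\}$. Moreover, $\lambda_I(J)=0$ unless $I=*$ or an endpoint of $J$ is interior to $I$.

**(F2)** For each cell $i$ there is a vector $v$ with $Av=e_i$ and $\|v\|_2^2=c_i$. Indeed, let $\ell$ be the leaf attaining $c_i$. Its Haar expansion is $\mathbf 1_\ell/|\ell|=\sum_IH_I(\ell)H_I/|I|$, so $v_I=H_I(\ell)/\sigma_I$ works.

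**(F3)** We have $\sum_ip_ic_i\le2\sum_I|I|\sigma_I^{-2}$. Indeed, $p_i\ge4\cdot2^{-L}$, so the leaves contained in a cell cover at least half of it.

### A.1 Proof of Theorem 3.3

**Lemma A.1.** *For any layout, Steps 2–4 of Algorithm 1 use $O(\log n)$ doubling rounds. They produce an $r$-admissible cascade with $\sum_I|I|\sigma_I^{-2}\le18\,\Gamma_r^2$.*

*Proof.* All $q_J$ are positive, so a node with $Q_I=0$ affects no range. We ignore these nodes until the end. Write $y_J=\sum_I|\lambda_I(J)|^r\sigma_I^r$. The scales only decrease, so a satisfied constraint stays satisfied.

Since $Q_I\ge q_J|\lambda_I(J)|^r$, each term of $y_J$ is at most $(|I|/q_J)^\theta$. By (F1), only $*$ and at most two nodes per level contribute. Hence
$$y_J\le\Big(1+\frac2{1-2^{-\theta}}\Big)q_J^{-\theta}\le11\,q_J^{-\theta}.$$
So $J$ is satisfied once $q_J\ge11^3\tau_J^{-(r+2)}$, which bounds the number of rounds.

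We claim that $\Psi\ge T/3$ throughout. Let $\tau_0$ be the least target and $\eta=(2n)^{-8}$. Initially $T\le\eta n^2\tau_0^{-2}$. Since $\lambda_*(J)\ge1/(2n)$ and $\theta\ge1/3$,
$$\Psi\ge Q_*^{1-\theta}\ge\eta(2n)^{6\theta}\tau_0^{-2}\ge T.$$
A round replaces $Q_I$ by some $Q_I'\in[Q_I,2Q_I]$. By concavity,
$$\Psi'-\Psi\ge(1-\theta)2^{-\theta}\sum_I\sigma_I^r(Q_I'-Q_I)\ge\frac13\sum_{J\text{ doubled}}q_Jy_J\ge\frac{T'-T}3.$$
This proves the claim. Combining it with (1) gives $\Psi\le3^{2/r}\Gamma_r^2\le9\,\Gamma_r^2$.

The nodes with $Q_I>0$ contribute exactly $\Psi$ to $\sum_I|I|\sigma_I^{-2}$. The others contribute at most $\Psi$, because $\sum_I|I|=L+1$. ∎

*Proof of Theorem 3.3(a).* By (F3), Lemma A.1 and $\pi_i\le2p_i$, every iteration has $\sum_i\pi_ic_i\le72\,\Gamma_r^2$. Hence $B\le576\,\Gamma_r^2$.

By Markov's inequality, Step 5 multiplies the total weight by at most $9/8$. A cell doubled more than $d/2$ times would have weight greater than $2^{d/2}\ge n(9/8)^d$, which is impossible. So the list is a design of cost $B$. There are $O(\log^2n)$ doubling rounds in all, and by (F1) each takes time $O(n+m\log n)$. ∎

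*Proof of Theorem 3.3(b).* For $\pi$ in the probability simplex, let $p(\pi)$ be the layout of Step 1, and let $\sigma^\pi$ be the scales from Lemma A.1. The numbers $\lambda_I(J)$ are continuous in the layout. So $\sigma^\pi/2$ is admissible for $p(\pi')$ whenever $\pi'$ lies in some open neighborhood of $\pi$.

Cover the simplex by finitely many such neighborhoods, with centers $\pi^k$, and take a subordinate continuous partition of unity $(\chi_k)$. Define
$$\sigma_I(\pi)^{-2}=\sum_k\chi_k(\pi)\,(\sigma_I^{\pi^k}/2)^{-2}.$$
These scales are continuous in $\pi$. They are admissible for $p(\pi)$ because $u\mapsto u^{-r/2}$ is convex. They satisfy $\sum_I|I|\sigma_I(\pi)^{-2}\le72\,\Gamma_r^2$, so (F3) gives
$$\sum_i\pi_ic_i(\pi)\le288\,\Gamma_r^2.\tag{2}$$

Let $E_i=\{\pi:c_i(\pi)\le288\,\Gamma_r^2\}$. This set is closed, since there are finitely many leaves and containment of a given leaf in cell $i$ is a closed condition. By (2), every $\pi$ belongs to some $E_i$ with $\pi_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [12] says that closed subsets $E_1,\dots,E_n$ of the simplex with this property have a common point. The cascade at that point is the one required. ∎

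### A.2 Proof of Theorem 3.4

Fix a cell $i$. Call $j$ *good* if cell $i$ has cost at most $B$ in cascade $j$. For good $j$, (F2) gives $v_j$ with $A_jv_j=e_i$ and $\|v_j\|_2^2\le B$.

*Gaussian mechanism.* Let $d'\ge d/2$ be the number of good indices. Adding $e_i$ to $X$ is the same as adding $\sqrt{\rho d/B}\,v_j/d'$ to $\xi^{(j)}$ for each good $j$. This shift has squared norm at most $\rho d/d'\le2\rho$. Shifting a standard Gaussian by $u$ gives Rényi divergence $\alpha\|u\|_2^2/2$ in either direction. The claim follows by post-processing.

*Bounded mechanism.* We show that each summand contains, with probability at least $1/4$, a uniform component in direction $e_i$.

Let $f$ be the product density of $\xi$. It is log-concave and continuously differentiable. The scores $(f_0'/f_0)(\xi_I)$ are independent, with mean zero and variance $\int_{-1}^115u^2\,du=10$. Hence $\int|\partial_vf|\le\sqrt{10}\,\|v\|_2$ for every $v$.

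Suppose $j_s$ is good, and put $v=v_{j_s}/\sqrt{10B}$. Generate $\xi^{(s)}$ as the first component of a uniform point in $\{(\xi,y):0<y<f(\xi)\}$. By log-concavity, each line in direction $(v,0)$ meets this region in a segment. Starting from its rear end, cut each segment into pieces of displacement exactly $v$, leaving a shorter remainder at the front. A point in a remainder leaves the region when moved by $(v,0)$. So the remainders have total volume at most
$$\int\big(f(\xi)-f(\xi+v)\big)_+\,d\xi\le\tfrac12\int|\partial_vf|\le\tfrac12.$$

Call $s$ a *success* if $j_s$ is good and the point lies in a full piece. Successes are independent and have probability at least $1/4$. By the Chernoff bound, their number $\nu$ is at least $N/8$ except with probability $e^{-N/32}$.

Condition on all indices $j_s$, on the set of successes, on the piece for each success, and on $\xi^{(s)}$ for each failure. This information is independent of the data. Each successful point is uniform on its piece, so conditionally
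$$X=\text{a fixed vector}+\frac{17}{\varepsilon}\,S\,e_i,$$
where $S$ is a sum of $\nu$ independent uniform variables on $[-\frac12,\frac12]$.

Suppose $\nu\ge N/8$. The density $g$ of $S$ is even, log-concave and at most 1. If the right derivative of $-\ln g$ at $\nu/4$ were at least 17, then
$$8^{-\nu}\le\mathbb P[S\ge3\nu/8]\le\int_{3\nu/8}^\infty e^{-17(u-\nu/4)}\,du<e^{-17\nu/8}.$$
This is false, since $\ln8<17/8$. So $\ln g$ is 17-Lipschitz on $[-\nu/4,\nu/4]$, and $g(u)\le e^\varepsilon g(u\pm\varepsilon/17)$ whenever $|u|\le\nu/8$. By Hoeffding's inequality, $\mathbb P[|S|>\nu/8]\le2e^{-\nu/32}$.

Changing $x$ by $\pm e_i$ amounts to shifting $S$ by $\pm\varepsilon/17$. Averaging over the conditioning gives the privacy inequality with additive term $e^{-N/32}+2e^{-N/256}\le\delta$. ∎

### A.3 Proof of Theorem 3.5

**Reduction to additive noise.** Let $k=\lfloor1/\varepsilon\rfloor$. Under either privacy hypothesis,
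$$\mathbb P[M(x+ke_i)\in S]\le60\,\mathbb P[M(x)\in S]+\tfrac1{32}.$$
For approximate privacy, group privacy gives the factor $e$ and the additive term $e/100$. For zCDP, groups of size $k$ have parameter $k^2\varepsilon^2\le1$ [4], so $D_2\le2$. Writing $u=\mathbb P[M(x)\in S]$, Cauchy–Schwarz then bounds the left side by $e\sqrt u\le8e^2u+1/32$.

Let $Y$ be uniform on $\{0,k,\dots,31k\}^n$, and put $Z=(M(Y)-WY)/k$. Define $Z'$ in the same way from $Y+ke_i$. The laws of $Z$ and $Z'$ are within total variation distance $1/32$, and $Z'+w_i=(M(Y+ke_i)-WY)/k$. Therefore
$$\mathbb P[Z+w_i\in S]\le60\,\mathbb P[Z\in S]+\tfrac1{16}\qquad\text{for all }i\text{ and }S.\tag{3}$$

Let $\mathsf{err}$ mean $\mathsf{err}_{\rm all}(M)$ if $r=1$ and $\mathsf{err}_{\rm each}(M)$ if $r=2$. We may assume it is finite. Multiply the targets by any $\alpha>\mathsf{err}/k$. For the new targets,
$$\mathbb E\max_J\frac{|Z_J|}{\tau_J}\le1\quad(r=1),\qquad\max_J\frac{\mathbb E|Z_J|}{\tau_J}\le1\quad(r=2).\tag{4}$$
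We will show that (3) and (4) imply $\Psi\le CT^{1-\theta}$ for every layout and all weights. The original targets then have $\Gamma_r\le C\alpha$. Since $k\ge1/(2\varepsilon)$, this proves the theorem.

Fix a layout and weights $q$. For real $t$, put $w(t)=(\mathbf 1_J(t))_J$. This is a column of $W$ or zero, so (3) holds for $w(t)$.

**A shared privacy budget.** Let $\mathcal Q$ be the family of all intervals obtained from $[0,1)$ by repeated quartering, including $[0,1)$ itself. For $I\in\mathcal Q$, write $I_1,\dots,I_4$ for its quarters from left to right. Write $I^\pm=I\pm|I|$ for its two adjacent translates.

A *test at $I$* is a measurable function $D:\mathbb R^{\mathcal J}\to\mathbb R$ with $\mathbb E|D(Z)|<\infty$ whose increments $\Delta_t(z)=D(z+w(t))-D(z)$ satisfy:

- $\Delta_t\equiv0$ for $t\in I^-$;
- $0\le\Delta_t\le1$ and $\mathbb E\Delta_t(Z)\ge3/4$ for $t\in I^+$.

Let $s(I)$ be the infimum of $\mathbb E|D(Z)|$ over tests at $I$, with $s(I)=\infty$ if there is none.

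**Lemma A.2.** *We have $s(I)\ge1/600$ for every $I\in\mathcal Q$, and $\sum_{I\in\mathcal Q}|I|\,s(I)^{-2}\le C$.*

*Proof.* Let $D$ be a test at $I$, let $u=\mathbb E|D(Z)|$, and take $t\in I^+$. Then $\mathbb P[\Delta_t(Z)\ge1/2]\ge1/2$ and $\mathbb P[|D(Z)|\ge1/4]\le4u$. By (3),
$$\tfrac12-4u\le\mathbb P\big[|D(Z+w(t))|\ge\tfrac14\big]\le240u+\tfrac1{16}.$$
So $u\ge1/600$.

Next put $h_I=\mathbf 1_{I^+}-\mathbf 1_{I^-}$. We claim that every finite sum satisfies
$$\Big\|\sum_I\alpha_Ih_I\Big\|_{L^2(\mathbb R)}^2\le48\sum_I\alpha_I^2|I|.\tag{5}$$
If $|I'|\le|I|$, then $|\langle h_I,h_{I'}\rangle|\le2|I'|$. The inner product vanishes unless one of the four jumps of $h_I$ is interior to $I'^-\cup I'\cup I'^+$. So for two given lengths, each interval has a nonzero inner product with at most eight intervals of the other length.

Let $g_j$ be the part of the sum with $|I|=4^{-j}$, and let $u_j^2=\sum_{|I|=4^{-j}}\alpha_I^2|I|$. Cauchy–Schwarz gives $|\langle g_j,g_l\rangle|\le16\cdot2^{-|j-l|}u_ju_l$. Summing over $j$ and $l$ proves (5).

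Now take tests $D_I$ at finitely many distinct intervals, and let $b_I=1+4\,\mathbb E|D_I(Z)|$. Let $\psi_I$ be $D_I/b_I$ clipped to $[-1,1]$. Define
$$F_t(z)=\sum_I\frac{h_I(t)\psi_I(z)}{b_I},\qquad\kappa(t)=\sum_I\frac{\mathbf 1_{I^+}(t)}{b_I^2},$$
and set $U_t=F_t(Z)$ and $V_t=F_t(Z+w(t))$.

For $t\in I^-$, the shift $w(t)$ leaves $\psi_I$ unchanged. For $t\in I^+$, it increases $\psi_I$ by an amount in $[0,1/b_I]$. That amount equals $\Delta_t(Z)/b_I$ on the event $|D_I(Z)|\le b_I-1$, which has probability at least $3/4$. Its mean is therefore at least $1/(2b_I)$. Hence
$$0\le V_t-U_t\le\kappa(t),\qquad\mathbb E(V_t-U_t)\ge\kappa(t)/2.$$

Let $P$ and $P'$ be the laws of $Z$ and $Z+w(t)$. By (3), the measure $(P'-60P)_+$ has mass at most $1/16$, and it is dominated by $P'$. Cauchy–Schwarz gives $\mathbb E|V_t|\le60\,\mathbb E|U_t|+\frac14(\mathbb EV_t^2)^{1/2}$. Thus
$$\tfrac12\kappa(t)\le61\,(\mathbb EU_t^2)^{1/2}+\tfrac14\big((\mathbb EU_t^2)^{1/2}+\kappa(t)\big),$$
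so $\kappa(t)\le245\,(\mathbb EU_t^2)^{1/2}$.

Put $\Sigma=\sum_I|I|b_I^{-2}=\int_0^2\kappa$. By (5), $\int\mathbb EU_t^2\,dt\le48\,\Sigma$. Integrating the last bound over $[0,2]$ gives $\Sigma\le245\sqrt{96\,\Sigma}$, so $\Sigma\le C$. Finally, $b_I\le604\,\mathbb E|D_I(Z)|$ by the first part. Taking the supremum over tests and finite families completes the proof. ∎

**Groups of ranges.** For each range $J$, let $R_J$ be the largest interval in $\mathcal Q$ that contains $a_J$ and has length at most $|J|$. Then
$$|R_J|\le|J|<4|R_J|.$$
Partition the ranges with $q_J>0$ into *groups* according to the pair $(R_J,\,2^{\lceil\log_2\tau_J\rceil})$. Write $(R_G,\tau_G)$ for the pair of group $G$, and $q(\cdot)$ for the total weight of a set of ranges. Then
$$\sum_Gq(G)\tau_G^r\le4T.\tag{6}$$

Pick $J\in G$, and let $I$ be the quarter of $R_G$ containing $a_J$. The range $J$ contains $I^+$ and misses $I^-$, so $D(z)=z_J$ is a test at $I$. Hence $\tau_G\ge s(I)\ge1/600$. Groups assigned the same $I$ have distinct values $\tau_G$, all powers of two. Summing a geometric series and using Lemma A.2,
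$$\sum_G|R_G|\tau_G^{-2}\le\frac{16}3\sum_{I\in\mathcal Q}|I|\,s(I)^{-2}\le C.\tag{7}$$

For $I\in\mathcal Q$ with $I\subseteq R_G$, let $G(I)=\{J\in G:a_J\in I\}$ and $\mu_G(I)=q(G(I))$. For all other $I$, put $\mu_G(I)=0$. Define $\omega_G(I)=|I|^\theta\mu_G(I)^{1-\theta}$. By Hölder's inequality, (6) and (7),
$$\sum_G\omega_G(R_G)=\sum_G\big(|R_G|\tau_G^{-2}\big)^\theta\big(q(G)\tau_G^r\big)^{1-\theta}\le CT^{1-\theta}.\tag{8}$$

An interval $I$ with $\mu_G(I)>0$ is *balanced for $G$* if $\mu_G(I_1)$ and $\mu_G(I_3)$ are both at least $\mu_G(I)/8$. Otherwise it is *unbalanced*.

**Lemma A.3.** *For each group $G$,*
$$\sum_{I\text{ unbalanced}}\omega_G(I)\le C\,\omega_G(R_G),\qquad\sum_{I\text{ balanced}}\mu_G(I)\,s(I_1)^r\le C\,q(G)\tau_G^r.$$

*Proof.* With $u_j=\mu_G(I_j)/\mu_G(I)$, we have
$$\sum_{j=1}^4\omega_G(I_j)=\omega_G(I)\sum_{j=1}^44^{-\theta}u_j^{1-\theta}.$$
By strict concavity, the last sum is at most 1, with equality only when every $u_j=1/4$. By compactness, it is at most $1-1/C$ if some $u_j\le1/8$. So the difference $\omega_G(I)-\sum_j\omega_G(I_j)$ is nonnegative for all $I\subseteq R_G$, and is at least $\omega_G(I)/C$ when $I$ is unbalanced. Telescoping down from $R_G$ proves the first bound.

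For the second, we give each nonempty $\mathcal A\subseteq G$ a center $\operatorname{cen}(\mathcal A)$ and a potential $\Phi(\mathcal A)\ge0$, both functions of $z$. Set $\Phi(\varnothing)=0$.

- If $r=1$, let $\operatorname{cen}(\mathcal A)$ and $\operatorname{rad}(\mathcal A)$ be the midpoint and half-length of the smallest interval containing $\{z_J:J\in\mathcal A\}$. Let $\Phi(\mathcal A)=q(\mathcal A)\operatorname{rad}(\mathcal A)$.
- If $r=2$, let $\bar z_J$ be $z_J$ clipped to $[-4\tau_G-1,\,4\tau_G+1]$. Let $\operatorname{cen}(\mathcal A)$ be the $q$-weighted mean of $\bar z_J$ over $\mathcal A$. Let $\Phi(\mathcal A)=\sum_{J\in\mathcal A}q_J(\bar z_J-\operatorname{cen}(\mathcal A))^2$.

For disjoint nonempty $\mathcal A$ and $\mathcal B$,
$$\Phi(\mathcal A\cup\mathcal B)-\Phi(\mathcal A)-\Phi(\mathcal B)\ge\tfrac12\min\{q(\mathcal A),q(\mathcal B)\}\,|\operatorname{cen}(\mathcal A)-\operatorname{cen}(\mathcal B)|^r.\tag{9}$$
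For $r=2$, this follows from the decomposition of variance. For $r=1$, the numbers $\operatorname{rad}(\mathcal A\cup\mathcal B)-\operatorname{rad}(\mathcal A)$ and $\operatorname{rad}(\mathcal A\cup\mathcal B)-\operatorname{rad}(\mathcal B)$ are nonnegative, and their sum is at least the distance between the centers.

At $z=Z$ we have $\mathbb E\Phi(G)\le Cq(G)\tau_G^r$. For $r=1$ this follows from (4). For $r=2$ it follows from the clipping and $\tau_G\ge1/600$.

For balanced $I$, let $D_I=\operatorname{cen}(G(I_1))-\operatorname{cen}(G(I_3))$. We check that this is a test at $I_1$, noting that $I_1^+=I_2$. No range of $G(I)$ meets $I_1^-$, and no range of $G(I_3)$ meets $I_2$. Every range of $G(I_1)$ contains $I_2$, because its length is at least $|R_G|\ge|I|$.

So for $t\in I_2$ and $r=1$, the increment is exactly 1. For $r=2$, it is an average of terms in $[0,1]$. The term of $J$ equals 1 when $|Z_J|\le4\tau_G$, which has probability at least $3/4$. Thus $D_I$ is a test, and $s(I_1)^r\le\mathbb E|D_I(Z)|^r$.

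By (9), the difference $\Phi(G(I))-\sum_j\Phi(G(I_j))$ is nonnegative for all $I\subseteq R_G$. It is at least $\mu_G(I)|D_I|^r/16$ when $I$ is balanced. Taking expectations and telescoping proves the second bound. ∎

**Proposition A.4.** *Under (3) and (4), $\Psi\le CT^{1-\theta}$.*

*Proof.* Let $\mu(I)=\sum_G\mu_G(I)$. We first bound
$$\sum_{I\in\mathcal Q}|I|^\theta\mu(I)^{1-\theta}=\sum_{G,I:\ \mu_G(I)>0}\mu_G(I)\Big(\frac{|I|}{\mu(I)}\Big)^\theta.\tag{10}$$
Each term is at most $\omega_G(I)$. So by Lemma A.3 and (8), the unbalanced pairs $(G,I)$ contribute at most $CT^{1-\theta}$. By Hölder's inequality, the balanced pairs contribute at most
$$\Big(\sum_{\text{balanced}}\frac{\mu_G(I)}{\mu(I)}\cdot\frac{|I|}{s(I_1)^2}\Big)^\theta\Big(\sum_{\text{balanced}}\mu_G(I)\,s(I_1)^r\Big)^{1-\theta}.$$
For each $I$, the shares $\mu_G(I)/\mu(I)$ add up to at most one. So the first sum is at most $C$ by Lemma A.2. The second is at most $CT$ by Lemma A.3 and (6). Hence (10) is at most $CT^{1-\theta}$.

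It remains to compare (10) with $\Psi$. For a dyadic interval $I\subseteq[0,1)$, put
$$P(I)=\sum_{J:\ a_J\in I}q_J\min\{1,|J|/|I|\}^r.$$
If $I\in\mathcal Q$ contains $a_J$, then either $I\subseteq R_J$ or $R_J\subsetneq I$. Therefore
$$P(I)\le\mu(I)+\sum_{G:\ R_G\subsetneq I}q(G)\big(4|R_G|/|I|\big)^r.$$
The function $u^{1-\theta}$ is subadditive and $r(1-\theta)=2\theta$, so
$$|I|^\theta P(I)^{1-\theta}\le|I|^\theta\mu(I)^{1-\theta}+4\sum_{G:\ R_G\subsetneq I}\omega_G(R_G)\big(|R_G|/|I|\big)^\theta.$$
Sum this over $I\in\mathcal Q$. For each $G$, the last factor gives a convergent geometric series. By (8) and the bound on (10), the total is at most $CT^{1-\theta}$.

A dyadic interval $I\notin\mathcal Q$ has its parent $\hat I$ in $\mathcal Q$, and $P(I)\le4P(\hat I)$. So the sum of $|I|^\theta P(I)^{1-\theta}$ over all dyadic intervals is also at most $CT^{1-\theta}$.

Reversing the order of the cells preserves (3) and (4). The same bound therefore holds for the mirror quantity $\tilde P$, defined with right endpoints. By (F1), $Q_*\le P([0,1))$, and $Q_I\le P(I)+\tilde P(I)$ for every other node. Subadditivity gives $\Psi\le CT^{1-\theta}$. ∎

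This completes the proof of Theorem 3.5.

### A.4 Proofs of the corollaries

*Proof of Corollary 3.7.* Each $\tau_J$ is positive, by Theorem 3.5 applied to the range $J$ alone. With these targets $\mathsf{err}_{\rm each}(M)\le1$, so $\Gamma_2\le C\sqrt\rho$. Apply the Gaussian mechanism to the cascade of Theorem 3.3(b). ∎

*Proof of Corollary 3.8.* The cascade of Theorem 3.3(b) gives a factorization with $W_1=WA$, in which the columns of $W_2$ come from (F2). So the infimum is at most $\sqrt{288}\,\Gamma_r$.

Conversely, take a feasible factorization and let $B=\max_i\|W_2e_i\|_2^2$. Use either noise of Section 3.3 with $d=1$ and $W_1$ in place of $A_1$, and add it to $Wx$. The proof of Theorem 3.4 applies with $w_i$ in place of $e_i$ and with $v_1=W_2e_i$. Take $\rho=1$ if $r=2$, and $(\varepsilon,\delta)=(1,1/100)$ if $r=1$. The corresponding error is at most $C\sqrt B$, so Theorem 3.5 gives $\Gamma_r\le C\sqrt B$. ∎

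*Proof of Corollary 5.1.* Let $S=\sum_k\tau_k^{-2}$. The factorization with $W_1=\mathrm{diag}(\tau)$ gives $\Gamma_r^2\le CS$.

For the converse, use the uniform layout and $q_J=|J|\tau_J^{-(r+2)}$, so that $T=S$. We have $Q_*\ge\tau_0^{-(r+2)}$. For $1\le k\le K$, both children $J$ of a node $I$ at depth $k-1$ have $|\lambda_I(J)|=1/2$. So $Q_I\ge|I|\tau_k^{-(r+2)}/4$. Hence $\Psi\ge S/4$, and (1) gives $\Gamma_r^2\ge S/C$. ∎

*Proof of Corollary 5.2.* Let $k$ run over the powers of two in $[1,K]$, and put $S=\sum_kk^{1+2/r}\varphi(k)^{-2}$. Since $\varphi$ is monotone, $S\asymp\sum_{j=1}^Kj^{2/r}\varphi(j)^{-2}$.

For the upper bound, consider a range of $\ell$ cells with $\max\{1,\lceil\log_2\ell\rceil\}\in[k,2k)$. It is a disjoint union of at most $4k$ dyadic blocks of cells, each of size at most $2^{2k-1}$. For each $k$ and each such block, give $W_2$ a row equal to the block's indicator divided by $\varphi(k)(4k)^{-1/r}$. The block decompositions define a feasible $W_1$. Each column of $W_2$ has squared norm at most
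$$\sum_k2k\,(4k)^{2/r}\varphi(k)^{-2}\le CS.$$
By Corollary 3.8, $\Gamma_r^2\le CS$.

For the lower bound, use the uniform layout and put $u_k=(k\varphi(k)^{-r})^{1/\theta}$. For each $k$ and each cell $i$, add weight $u_k/n$ to the range running from $i$ to the end of its dyadic block of $2^k$ cells. Then $T\le\sum_ku_k\varphi(k)^r=S$.

Let $I$ be a node consisting of $2^j$ cells, where $k/2<j\le k$. Among the ranges added for this $k$ that start in $I$, at least half have $|\lambda_I(J)|\ge1/4$. So $Q_I\ge u_k|I|/32$. There are at least $k/2$ such levels $j$, and they are different for different $k$. Therefore
$$\Psi\ge\frac1{64}\sum_kk\,u_k^{1-\theta}=\frac S{64},$$
and (1) gives $\Gamma_r^2\ge S/C$. ∎
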